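\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Linear Time Mode Estimation with the Exact Minimax Constant via Quick Shift Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Minimax Mode Estimation in Linear Time}
\institute{}
\maketitle

\begin{abstract}
We determine the minimax error, including its leading constant, for estimating all modes of a density on $\mathbb R^d$ that decays quadratically at each mode. The result holds in fixed dimension as the confidence level tends to one, and also at a fixed confidence level as the dimension grows. The optimal error is attained by running Quick Shift on a hashed grid and refining its roots. This takes one pass over the $n$ samples and $O(dn)$ expected time.

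\keywords{Mode Estimation \and Quick Shift Clustering \and Exact Minimax Constant \and Hashing}
\end{abstract}

\section{Introduction}

Mean Shift~\cite{cheng} and Quick Shift~\cite{vedaldi} cluster a sample by moving its points uphill towards the set $M$ of modes of the underlying density $f$. Their analysis usually assumes that
\begin{equation}\label{eq:band}
a\|x-x_0\|^2\le f(x_0)-f(x)\le b\|x-x_0\|^2\qquad(x_0\in M,\ \|x-x_0\|\le R).
\end{equation}
Jiang~\cite{jiang} proved that, with probability $1-1/n$, the roots $\hat M$ of Quick Shift satisfy
\[
d_H(M,\hat M)^2\le C\Bigl((\log n)^{4/\rho}h^2+\sqrt{\log n/(nh^d)}\Bigr),
\]
where $d_H$ is the Hausdorff distance, $h$ is the bandwidth and $\rho$ describes the tail of the kernel. Hashemian~\cite{hashemian}, whose paper is our starting point, stated such a bound\footnote{The first term is printed in~\cite{hashemian} as $(\log n)^4/h^2$, which diverges. We compare with the form given in~\cite{jiang}.} for a variant based on locality-sensitive hashing, with time and space $O(dn^{1+o(1)})$. At the best bandwidth the bound on $d_H$ is $(\log n/n)^{1/(d+4)}$ times a further power of $\log n$ and an unspecified constant.

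The exponent $1/(d+4)$ cannot be improved~\cite{donoholiu,tsybakov}. Dasgupta and Kpotufe~\cite{dasgupta} attain it for all modes with nearest neighbors. Arias-Castro, Qiao and Zheng~\cite{aqz} estimate the global mode at the optimal rate, adaptively and in linear time. Henneuse~\cite{henneuse} and Sinha and Tosh~\cite{sinha} obtain optimal rates, up to logarithms, for several modes in related models. These results leave open a factor that depends on $d$, $a$ and $b$. The factor matters, since a factor $c$ in the error is worth $c^{d+4}$ in the sample size. To our knowledge its value was not known even for $d=1$.

We find this value and attain it in linear time. Let $v_d$ be the volume of the unit ball and put
\begin{equation}\label{eq:Delta}
\Delta(\lambda,L)=\frac{b-a}{\sqrt{ab}}\left(\frac{(d+2)(d+4)\,\lambda L}{2v_d\,(b-a)^2\,n}\right)^{1/(d+4)} .
\end{equation}
With probability $1-\delta$, our algorithm returns exactly $|M|$ points and locates every mode $x_0$ to within
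\[
(1+o(1))\,\gamma_d\,\Delta\bigl(f(x_0),\log(|M|/\delta)\bigr)
\]
(Theorem~\ref{thm:upper}). For a bounded number of modes, no estimator has a smaller leading constant, whatever its running time (Theorem~\ref{thm:lower}). The number $\gamma_d$ is defined by a deterministic extremal problem. It equals $1/2$ for $d=1$, tends to $1/\sqrt2$ as $d\to\infty$, and always lies between $0.83$ and $1$ times $\sqrt{d/(2d+2)}$. Both theorems are uniform in $d$, and for $\delta=1/n$ they cover every growth of $d$ that allows uniformly consistent estimation. The algorithm needs no density oracle. It makes one pass, takes $O(dn)$ expected time with an absolute constant, and stores $O(\log n)$ words when $d$ and the other parameters are fixed and $\delta=1/n$ (Theorem~\ref{thm:time}).

Several ingredients come from earlier work. Mode seeking on a grid appears in~\cite{jang}, and our second stage is the recursive histogram of~\cite{aqz}, with the dependence on $d$ made explicit. Estimators built from pairwise tests go back to Le Cam~\cite{lecam} and Birg\'e~\cite{birge}, and Donoho and Liu~\cite{donoholiu} applied testing to the mode. Exact constants have been derived in other problems from optimal recovery~\cite{donoho} and from large deviations~\cite{korostelev,puhalskii}. Enclosing balls, Jung's theorem and simplex lower bounds are used for mean estimation in~\cite{gupta}. The new parts are the extremal problem for modes, the last stage of the algorithm, and the matching lower bound.

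\section{Preliminaries}

The points $X_1,\dots,X_n$ are i.i.d.\ with density $f$ on $\mathbb R^d$, and $B(x,r)$ is the closed Euclidean ball. Fix $0<a<b$, $R>0$, $\Lambda>0$, $0<s\le1/100$ and $g>0$. Let $\mathcal F$ be the class of densities that satisfy the following two assumptions.

\begin{assumption}[Modes]\label{as:modes}
We have $f\le\Lambda$, and \eqref{eq:band} holds for a finite nonempty set $M$.
\end{assumption}

\begin{assumption}[Ascent]\label{as:ascent}
If $\dist(x,M)\ge R/4$ and $\sup_{B(x,sR)}f\ge aR^2/4$, then some $y\in B(x,R/8)$ satisfies $\inf_{B(y,sR)}f\ge\sup_{B(x,sR)}f+g\Lambda$.
\end{assumption}

We do not assume H\"older continuity. Assumption~\ref{as:ascent} quantifies the requirement that $M$ contain all local maxima. That requirement is explicit in~\cite{jiang} and implicit in~\cite{hashemian}, and it implies our assumption.

\begin{proposition}\label{prop:ascent}
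Suppose that the support $\mathcal X$ of $f$ is compact and is the closure of its interior, that $f$ is continuous on $\mathcal X$, and that every local maximum of $f|_{\mathcal X}$ lies in $M$. Then Assumption~\ref{as:ascent} holds for all $s$ and $g$ below a threshold that does not depend on $a$.
\end{proposition}
\begin{proof}
Otherwise there are points $x_j$ with $\dist(x_j,M)\ge R/4$ and $\sup_{B(x_j,R/j)}f>0$ for which no $y$ works with $s=g=1/j$. Along a subsequence, $x_j\to x\in\mathcal X\setminus M$. Some interior point $y$ of $\mathcal X$ has $\|y-x\|<R/8$ and $f(y)>f(x)$. Now $\inf_{B(y,R/j)}f\to f(y)$ and $\limsup_j\sup_{B(x_j,R/j)}f\le f(x)$. So this $y$ works for large $j$, a contradiction.\qed
\end{proof}

\paragraph{Units and constants.}
Put $p=\Lambda v_dR^d$. Except in the two corollaries, we measure lengths in units of $R$ and densities in units of $\Lambda$. Thus $R=1$, $f\le1$, and $f$ is a density with respect to the multiple $\mu$ of Lebesgue measure for which $\mu(B(x,r))=pr^d$. Integrals and the norm $\|\cdot\|_2$ refer to $\mu$. Formula~\eqref{eq:Delta} becomes
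\begin{equation}\label{eq:W}
W\Delta(\lambda,L)^{d+4}=\frac{2\lambda L}{n},\qquad
W=\frac{4p(b-a)^2}{(d+2)(d+4)}\Bigl(\frac{\sqrt{ab}}{b-a}\Bigr)^{d+4}.
\end{equation}
We call the rescaled $a,b$, together with $s,g$, the \emph{shape parameters}, and we fix an accuracy $0<\eta\le1/10$. A \emph{constant} depends only on these five numbers, and never on $d,n,p$ or $\delta$. The constants $c,C>0$ may change from line to line. By \eqref{eq:W},
\begin{equation}\label{eq:r}
cr\le\Delta(\lambda,L)\le Cr\quad\text{for } a/2\le\lambda\le2,\qquad\text{where } r=\Bigl(\frac{L}{np}\Bigr)^{1/(d+4)}.
\end{equation}
By \eqref{eq:band}, every mode has height at least $a$, and distinct modes are more than $1$ apart. Also $f\ge a/2$ within distance $\sqrt{a/(2b)}$ of a mode, so $p\le C^d$.

\subsection{Grid Hashing}

Let $\mathcal G(h)$ be the grid of half-open cubes, or \emph{cells}, of diameter $h$, and let $x_Q$ be the center of the cell $Q$. Since $v_d\le(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$,
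\begin{equation}\label{eq:grid}
\mu(Q)\ge p(h/5)^d,\quad\text{and a ball of radius $\rho$ meets at most }(5+5\rho/h)^d\text{ cells}.
\end{equation}
The second statement follows from the first by comparing volumes. These cells can be listed by breadth-first search at a cost polynomial in $d$ per cell. We use the real RAM with the floor function and hash tables, so looking up the cell of a point takes $O(d)$ expected time.

\subsection{Density Estimation}

Write $P\psi=\int\psi f$, and write $P_m\psi$ for the average of $\psi$ over a batch of $m$ samples. If $P\psi^2\le V$ and $|\psi|\le H$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr(P_m\psi-P\psi\ge u)\le\exp\Bigl(-\frac{mu^2}{2V+4Hu/3}\Bigr).
\end{equation}
In particular, if a set $A$ has $P(A)\le v$, then for $0<u\le1$
\begin{equation}\label{eq:cell}
\Pr\bigl(|P_m(A)-P(A)|\ge uv\bigr)\le2\exp(-mvu^2/4).
\end{equation}
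The histogram of the batch is $\hat f_Q=P_m(Q)/\mu(Q)$, and its mean is $\bar f_Q=P(Q)/\mu(Q)$. Taking $v=\mu(Q)$ in \eqref{eq:cell} bounds the \emph{error} $|\hat f_Q-\bar f_Q|$.

\subsection{Quadratic Envelopes}

Let $\rad(S)$ be the radius of the smallest ball containing $S$. Jung's theorem~\cite{jung} states that $\rad(S)\le J_d\diam(S)$ for $S\subset\mathbb R^d$, where $J_d=\sqrt{d/(2d+2)}$. A regular simplex with $m+1$ vertices and unit edges has radius $J_m$.

A density with a mode of height $t$ at $z$ takes its value at a nearby point $x$ in
\[
I_{z,t}(x)=\bigl[\,t-b\|x-z\|^2,\ t-a\|x-z\|^2\,\bigr].
\]
For two locations $z,z'$ at distance $\ell$, the lower end of $I_{z,t}(x)$ exceeds the upper end of $I_{z',t}(x)$ by
\begin{equation}\label{eq:phi}
\phi_{z,z'}(x)=a\|x-z'\|^2-b\|x-z\|^2=\frac{ab}{b-a}\ell^2-(b-a)\|x-y_{z,z'}\|^2,
\end{equation}
where $y_{z,z'}=z+\frac a{b-a}(z-z')$. The positive parts $\phi^+_{z,z'}$ and $\phi^+_{z',z}$ are mirror images. They have disjoint supports, because $\phi_{z,z'}+\phi_{z',z}<0$. From $\int(h^2-\|x\|^2)_+^2=8ph^{d+4}/((d+2)(d+4))$ we get
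\begin{equation}\label{eq:phinorm}
\|\phi^+_{z,z'}\|_2^2=2W\ell^{d+4}.
\end{equation}

\begin{definition}[The constant $\gamma_d$]
For measurable $Y:\mathbb R^d\to\mathbb R$, let
\[
\mathcal E(Y,z)=\inf_{t\in\mathbb R}\int\dist\bigl(Y(x),I_{z,t}(x)\bigr)^2d\mu(x),\qquad
\gamma_d=\sup_Y\ \rad\{z:\mathcal E(Y,z)\le W\}.
\]
\end{definition}

The factor $p$ cancels, and $\gamma_d$ depends only on $d$ and $b/a$. The \emph{dilation} $(Y,z,t)\mapsto(D^2Y(\cdot/D),Dz,D^2t)$ multiplies the integral by $D^{d+4}$.

\begin{proposition}[Bounds on $\gamma_d$]\label{prop:gamma}
\begin{enumerate}
\item[(i)] For all $Y$ and $D>0$, the set $\{z:\mathcal E(Y,z)\le WD^{d+4}\}$ has radius at most $\gamma_dD$ and diameter at most $D$.
\item[(ii)] If $z_0,\dots,z_m$ form a regular simplex with edge $\ell$, then some locally Lipschitz $Y$ has $\int\dist(Y,I_{z_i,0})^2\le mW\ell^{d+4}$ for all $i$.
\item[(iii)] $0.83\,J_d\le d^{-1/(d+4)}J_d\le\gamma_d\le J_d$.
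\end{enumerate}
\end{proposition}
\begin{proof}
(i) The radius bound follows by dilation. Let $z,z'$ be points of the set at distance $\ell>0$. Given $t,t'$ for which the integrals are finite, let $u(x)$ and $u'(x)$ be the points of $I_{z,t}(x)$ and $I_{z',t'}(x)$ nearest to $Y(x)$. Then
\[
\phi_{z,z'}\le u-u'-(t-t')\le-\phi_{z',z}.
\]
The function $\psi=\phi^+_{z,z'}-\phi^+_{z',z}$ has integral zero, so $\int(u-u')\psi\ge\|\psi\|_2^2$. Hence
\[
\|u-Y\|_2+\|u'-Y\|_2\ge\|\psi\|_2=2\sqrt{W\ell^{d+4}}.
\]
Taking the infimum over $t,t'$ gives $\ell\le D$.

(ii) Let $Y(x)$ be the average of $\max_j(-b\|x-z_j\|^2)$ and $\min_j(-a\|x-z_j\|^2)$. Where $Y$ lies below $I_{z_i,0}$, its distance from that interval is at most $\frac12\max_j\phi_{z_i,z_j}$. Where it lies above, the distance is at most $\frac12\max_j\phi_{z_j,z_i}$. So the squared distance is at most $\frac14\sum_{j\ne i}[(\phi^+_{z_i,z_j})^2+(\phi^+_{z_j,z_i})^2]$, and \eqref{eq:phinorm} applies.

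(iii) The upper bound follows from (i) and Jung's theorem. For the lower bound use (ii) with $m=d$ and $\ell=d^{-1/(d+4)}$. The least value of $\ell$ is $6^{-1/10}>0.83$.\qed
\end{proof}

\section{Algorithm}

The algorithm has three stages, which read disjoint batches of the sample. The first runs Quick Shift on a coarse grid and finds one root per mode. The second moves each root to within a constant multiple of the optimal error. These two stages use at most $\eta n$ samples. The third discards the locations near each root that the data rule out, and returns the center of those that remain.

We work under the conditions
\begin{equation}\label{eq:size}
0<\delta\le1/8,\qquad np\ge C_*^{\,d}\log(n/\delta),\qquad d+\log(1/\delta)\ge C_* .
\end{equation}
The large constants $K,K'$, the small constant $\epsilon$ and the large constant $C_*$ are chosen in this order in the proofs. Put
\[
\theta=\tfrac18\sqrt{a/b},\quad h_0=\min(s,\theta/4),\quad u_0=\min(g/3,a/1024),\quad\rho_j=2^{-j-2}.
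\]
Let $\mu_0$ be the measure of a cell of $\mathcal G(h_0)$, and let $n_0=\lceil32\log(n/\delta)/(\mu_0u_0^2)\rceil$. The \emph{top} cell of a collection is the one with the largest histogram value, with ties broken lexicographically.

\begin{algorithm}[ht]
\caption{Refined Quick Shift}\label{alg}
\textbf{Input:} The stream $X_1,\dots,X_n$, the parameters of $\mathcal F$, and $\eta,\delta$\\
\textbf{Output:} A forest $G$ of cells and a set $\hat M$ of estimated modes
\begin{algorithmic}[1]
\Statex \textit{Stage 1}
\State Compute the histogram of $n_0$ samples on $\mathcal G(h_0)$.
\State Form $G$: link each occupied cell $Q$ to the top cell among those centered in $B(x_Q,1/3)$, unless that cell is $Q$ itself.
\State Start a \emph{pilot} $w=x_Q$ at each root $Q$ with $\hat f_Q\ge a/2$. Let $k$ be the number of pilots, and stop if $k=0$.
\Statex \textit{Stage 2}
\State Set $L=\log(k/\delta)$, $r=(L/(np))^{1/(d+4)}$ and $T=\max\{j:\rho_j\ge Kr\}$.
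\For{$j=1,\dots,T$}
\State Read $n_j=\lfloor\eta n2^{j-T-2}\rfloor$ new samples.
\State For each pilot $w$, find the top cell $Q\in\mathcal G(\theta\rho_j)$ among those meeting $B(w,\rho_j)$, and set $w\gets x_Q$ and $\hat\lambda_w\gets\hat f_Q$.
\EndFor
\Statex \textit{Stage 3}
\State Read the remaining samples and compute, for each pilot, the set $S$ of survivors defined below.
\State For each pilot, add to $\hat M$ the cell center $x$ in its window that minimizes $\max_{z\in S}\|x-z\|$. If $S$ is empty, add $w$.
\end{algorithmic}
\end{algorithm}

Stage 3 uses the grid $\mathcal G(\epsilon r)$. Fix a pilot $w$ and write $\hat\lambda=\hat\lambda_w$. Its \emph{candidates} are the centers of the cells that meet $B(w,Kr)$. Its \emph{window} $U$ is the union of the cells that meet $B(w,K'r)$. Put
\[
D=(1+\eta)\Delta(\hat\lambda,L),\qquad\sigma^2=WD^{d+4}.
\]
Let $d_0$ be a constant such that $d^{1/(d+4)}\le1+\eta$ for all $d>d_0$.

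\paragraph{Rule A, for $d>d_0$.}
Define the Epanechnikov kernels
\[
\chi_{z,z'}(x)=\Bigl(\frac{ab}{b-a}D^2-(b-a)\|x-y_{z,z'}\|^2\Bigr)_+ .
\]
A candidate $z$ survives if $P_m(\chi_{z,z'}1_U)>P_m(\chi_{z',z}1_U)$ for every candidate $z'$ with $\|z-z'\|>(1+\eta)D$. Thus, where Quick Shift would compare a kernel estimate at $z$ and $z'$, this rule compares it at two points further out on the line through them.

\paragraph{Rule B, for $d\le d_0$.}
A candidate $z$ survives if some $t\in\hat\lambda+\epsilon r^2\mathbb Z$ with $|t-\hat\lambda|\le(K^2+1)r^2$ satisfies
\[
\sum_{Q\subset U}\mu(Q)\dist\bigl(\hat f_Q,I_{z,t}(x_Q)\bigr)^2\le\sigma^2 .
\]

\begin{theorem}[Computational Complexity]\label{thm:time}
Let $f\in\mathcal F$ and let \eqref{eq:size} hold. Algorithm~\ref{alg} reads each sample once and leaves at least $(1-\eta)n$ samples to Stage 3. It stores at most $C^d\log(n/\delta)/p$ words. Its expected running time is $O(dn)$, with an absolute implied constant.
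\end{theorem}
\begin{proof}
By \eqref{eq:grid} and $p\le C^d$, we have $n_0\le C^d\log(n/\delta)/p\le(C/C_*)^dn\le\eta n/2$. Also $k\le2/(a\mu_0)\le C^d/p\le n$. Hence $L\le\log(n/\delta)$ and $r\le C_*^{-1/5}$. So $r$ can be made smaller than any given constant, which we use from now on without comment. In particular $T\ge1$. The $n_j$ sum to at most $\eta n/2$. Since $2^T\le1/r$ and $nr=L/(pr^{d+3})\ge(Cr)^{-d}$ is large, we also have
\begin{equation}\label{eq:nj}
n_j\ge\eta n2^{j-T-3}.
\end{equation}

Stage 1 stores at most $n_0$ cells and inspects at most $C^d$ neighbors of each, at a total cost of $C^dn_0\le n$. Each round of Stage 2 uses one hash table with at most $kC^d$ cells. Building and scanning these tables costs $TC^d/p\le nC^dr^{d+3}\le n$, and each sample needs one lookup.

In Stage 3 one table maps each cell to the windows that contain it. A sample costs one lookup, plus at most $C^d$ operations for each window that contains it, to update the kernel sums or the cell count. As $f\le1$, the expected number of such windows is at most $k\,p((K'+1)r)^d\le(Cr)^d$. So the updates cost $n(Cr)^d\le n$ in expectation. Computing the survivors and their centers costs $kC^d\le n$. The memory used is at most $C^d(n_0+k)$ words.\qed
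\end{proof}

\section{Theoretical Analysis}

We first bound the error of Algorithm~\ref{alg} and then show that the bound cannot be improved. Finally we check that the forest $G$ respects the valleys of $f$.

\subsection{Mode Estimation}

\begin{theorem}[Mode estimation via Refined Quick Shift]\label{thm:upper}
There is a constant $C_*$, depending only on $\eta$ and the shape parameters, such that the following holds for every $d\ge1$. If $f\in\mathcal F$ and \eqref{eq:size} holds, then with probability at least $1-\delta$ there is a bijection $x_0\mapsto\hat x_0$ from $M$ to $\hat M$ with
\[
\|\hat x_0-x_0\|\le(1+\eta)^5\,\gamma_d\,\Delta\bigl(f(x_0),\log(|M|/\delta)\bigr)\qquad\text{for all }x_0\in M.
\]
\end{theorem}

Three lemmas deal with the first two stages.

\begin{lemma}\label{lem:top}
Let $x_0\in M$, $\rho\le1/4$ and $h\le\theta\rho$. Let $Q_0\ni x_0$ and $Q\subset B(x_0,1)$ be cells of $\mathcal G(h)$ with errors at most $a\rho^2/64$. If $\hat f_Q\ge\hat f_{Q_0}$, then $\|x_Q-x_0\|\le\rho/2$ and $|\hat f_Q-f(x_0)|\le a\rho^2/32$.
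\end{lemma}
\begin{proof}
Since $bh^2\le a\rho^2/64$, we have $f(x_0)-a\rho^2/32\le\hat f_{Q_0}\le\hat f_Q\le f(x_0)+a\rho^2/64$. If $\|x_Q-x_0\|>\rho/2$, then all of $Q$ is further than $\rho/4$ from $x_0$. This gives $\hat f_Q\le f(x_0)-3a\rho^2/64$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:one}
With probability at least $1-\delta/4$, every cell in Stage 1 has error at most $u_0$. In that case $k=|M|$, and each mode has exactly one pilot within distance $1/8$.
\end{lemma}
\begin{proof}
Call $Q$ light if $P(Q)<u_0\mu_0/4$. At most $4/(u_0\mu_0)$ cells are not light. The light cells can be packed greedily into at most $4/(u_0\mu_0)+1$ groups, each of probability at most $u_0\mu_0/2$. Together these make at most $C^d/p\le n$ sets. Apply \eqref{eq:cell} to each, with $v=\mu_0$ and $u=u_0/2$. The total failure probability is at most $2n(\delta/n)^2\le\delta/4$. Outside this event every light cell has $\hat f_Q,\bar f_Q\in[0,u_0]$, so all errors are at most $u_0$.

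Let $Q$ be a root with $\hat f_Q\ge a/2$. Then $\sup_{B(x_Q,s)}f\ge a/4$. If $\dist(x_Q,M)\ge1/4$, take $y$ from Assumption~\ref{as:ascent}. The cell of $y$ is centered within $1/8+s<1/3$ of $x_Q$ and has histogram value at least $\hat f_Q+g-2u_0>\hat f_Q$. This is impossible for a root. So $x_Q$ is within $1/4$ of a mode $x_0$, and the cell $Q_0$ of $x_0$ is centered in $B(x_Q,1/3)$. Hence $\hat f_Q\ge\hat f_{Q_0}$, and Lemma~\ref{lem:top} with $\rho=1/4$ gives $\|x_Q-x_0\|\le1/8$.

Two roots cannot both be this close to $x_0$, since they would be within $1/3$ of each other. Finally, by Lemma~\ref{lem:top}, the top cell among those centered in $B(x_0,1/2)$ is centered in $B(x_0,1/8)$ and has value at least $a/2$. It is a root because $1/8+1/3<1/2$.\qed
\end{proof}

\begin{lemma}\label{lem:two}
Let $K$ be a large enough constant. With probability at least $1-\delta/2$, the event of Lemma~\ref{lem:one} holds and, after Stage 2, the pilot $w$ of each mode $x_0$ satisfies
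\begin{equation}\label{eq:pilot}
\|w-x_0\|\le Kr,\qquad|\hat\lambda_w-f(x_0)|\le K^2r^2.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the samples read before round $j$. We have $\rho_j\ge2^{T-j}Kr$ and $npr^{d+4}=L$. By \eqref{eq:grid}, \eqref{eq:cell} and \eqref{eq:nj}, the probability that some cell inspected in this round has error above $a\rho_j^2/64$ is at most
\[
2k(5+5/\theta)^d\exp\bigl(-c^d\,np\,2^{j-T}\rho_j^{d+4}\bigr)\le\delta e^LC^d\exp\bigl(-(cK)^d2^{T-j}L\bigr).
\]
Here $c,C$ do not depend on $K$. As $L\ge2$, the sum over $j$ is at most $\delta/4$ for large $K$. If no such error occurs, Lemma~\ref{lem:top} and induction show that $\|w-x_0\|\le\rho_{j+1}$ and $|\hat\lambda_w-f(x_0)|\le a\rho_j^2/32$ after round $j$. Now use $\rho_T<2Kr$ and $a\le1$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Condition on the first two stages and assume the event of Lemma~\ref{lem:two}. Fix a mode $x_0$ with pilot $w$, and write $\lambda=f(x_0)$ and $\Delta=\Delta(\lambda,L)$. The center $z_0$ of the cell of $x_0$ is a candidate. By \eqref{eq:W}, \eqref{eq:r} and \eqref{eq:pilot},
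\begin{equation}\label{eq:sigma}
cr\le D\le(1+\eta)^2\Delta,\qquad\sigma^2=2\hat\lambda(1+\eta)^{d+4}L/n\ge apr^{d+4}.
\end{equation}

\emph{Choice of constants.} All candidates lie in $B(w,(K+1)r)$. By \eqref{eq:phi} we can choose $K'\ge K+1$ so that, for all $z,z'$ in this ball,
\begin{equation}\label{eq:outside}
\phi_{z,z'}(x)\le-2(K^2+1)r^2\qquad\text{for }x\notin U.
\end{equation}
Since $r$ is small, $U\subset B(x_0,1)$. There is a constant $C_1$, independent of $\epsilon$, such that moving $x\in U$ and a candidate $z$ by at most $\epsilon r$ each, and $t$ by at most $\epsilon r^2$, moves the ends of $I_{z,t}(x)$ by at most $\xi=C_1\epsilon r^2$. We have $\mu(U)\le p((K'+1)r)^d$. By \eqref{eq:r} and \eqref{eq:sigma} we can therefore choose $\epsilon$ so that
\begin{equation}\label{eq:eps}
\xi\le\frac{\eta ab}{b-a}D^2,\qquad\epsilon r\le\eta\gamma_d\Delta,\qquad\xi\sqrt{\mu(U)}\le\frac{\eta\sigma}4\ \text{ if }d\le d_0.
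\end{equation}

\emph{Concentration.} Let $\Psi$ be a fixed family of at most $C^d$ functions that vanish outside $U$ and satisfy $\|\psi\|_2=1$ and $\sigma\|\psi\|_\infty\le Cr^2$. We claim that, with probability at least $1-\delta/(2k)$,
\begin{equation}\label{eq:good}
P_m\psi-P\psi<(1-\eta/2)\sigma\qquad\text{for all }\psi\in\Psi.
\end{equation}
Indeed, $P\psi^2\le\lambda$ and $m\ge(1-\eta)n$, so the exponent in \eqref{eq:bern} is at least
\[
(1-\eta)(1-\eta/2)^2(1+\eta)^{d+4}L\,\frac{2\hat\lambda}{2\lambda+Cr^2}\ \ge\ (1+\eta)^dL .
\]
Here we used $(1-\eta)^2(1+\eta)^4>1$, \eqref{eq:pilot}, and the smallness of $r$. Since $e^{-L}=\delta/k$, it remains to check that $((1+\eta)^d-1)L\ge\log(2C^d)$. As $L\ge2$, this holds for all $d$ above some constant. For the other $d$ it holds because $L\ge C_*-d$.

We now show, for each rule and a suitable $\Psi$, that \eqref{eq:good} implies
\begin{equation}\label{eq:goal}
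z_0\in S,\qquad\diam(S)\le(1+\eta)D,\qquad\rad(S)\le(1+\eta)^2\gamma_dD.
\end{equation}

\emph{Rule A.} Two candidates more than $(1+\eta)D$ apart cannot both survive. The radius bound follows from Jung's theorem, since $J_d\le(1+\eta)\gamma_d$ for $d>d_0$.

Let $z$ be a candidate with $\|z-z_0\|>(1+\eta)D$, and write $\chi=\chi_{z_0,z}$. Let $\tau$ be the reflection that exchanges $z_0$ and $z$, so that $\chi_{z,z_0}=\chi\circ\tau$. As $\chi\le\phi^+_{z_0,z}$, the two kernels have disjoint supports, and they vanish outside $U$ by \eqref{eq:outside}. By \eqref{eq:phinorm}, $\|\chi\|_2^2=2\sigma^2$. Wherever $\chi(x)>0$, \eqref{eq:band}, \eqref{eq:phi} and \eqref{eq:eps} give
\[
f(x)-f(\tau x)\ge a\|\tau x-z_0\|^2-b\|x-z_0\|^2-2\xi=\phi_{z_0,z}(x)-2\xi\ge\chi(x).
\]
So $\psi_z=(\chi\circ\tau-\chi)/(2\sigma)$ satisfies $P\psi_z\le-\|\chi\|_2^2/(2\sigma)=-\sigma$. It also has $\|\psi_z\|_2=1$ and $\sigma\|\psi_z\|_\infty\le Cr^2$. Let $\Psi$ consist of these functions. Then \eqref{eq:good} gives $P_m\psi_z<0$ for all such $z$, which means that $z_0$ survives.

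\emph{Rule B.} Now the number of cells in $U$ is bounded by a constant. Let $\Psi$ be an $(\eta/4)$-net, of constant size, of the $\|\cdot\|_2$ unit sphere in the space of functions on $U$ that are constant on cells. Its members satisfy $\sigma\|\psi\|_\infty\le\sigma\mu(Q)^{-1/2}\le Cr^2$. View $\hat f$ and $\bar f$ as elements of this space. Then $P_m\psi-P\psi=\int\psi(\hat f-\bar f)$, and \eqref{eq:good} gives
\[
\|\hat f-\bar f\|_2\le\frac{1-\eta/2}{1-\eta/4}\,\sigma\le(1-\eta/4)\sigma .
\]
By \eqref{eq:pilot}, some admissible $t$ is within $\epsilon r^2$ of $\lambda$. By \eqref{eq:band}, each $\bar f_Q$ is then within $\xi$ of $I_{z_0,t}(x_Q)$. The triangle inequality and \eqref{eq:eps} show that $z_0$ survives.

For each $z\in S$, let $t_z$ be a value with which it survives. Define $Y=\hat f$ on $U$, and $Y(x)=\min_{z\in S}(t_z-a\|x-z\|^2)$ outside $U$. For $x\notin U$ and $z,z'\in S$, \eqref{eq:outside} gives $t_z-b\|x-z\|^2\le t_{z'}-a\|x-z'\|^2$. So outside $U$ the function $Y$ lies in every $I_{z,t_z}$. Hence, for all $z\in S$,
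\[
\mathcal E(Y,z)\le\bigl(\sigma+\xi\sqrt{\mu(U)}\bigr)^2\le W\bigl((1+\eta)D\bigr)^{d+4}.
\]
Proposition~\ref{prop:gamma}(i) now gives \eqref{eq:goal}.

\emph{Conclusion.} The smallest ball containing $S$ is centered in the convex hull of $S$, which lies in $U$. So the output $\hat x_0$ is within $\rad(S)+\epsilon r/2$ of every survivor, including $z_0$. By \eqref{eq:sigma}, \eqref{eq:eps} and \eqref{eq:goal},
\[
\|\hat x_0-x_0\|\le\rad(S)+\epsilon r\le(1+\eta)^5\gamma_d\Delta .
\]
A union bound over the $k=|M|$ modes completes the proof.\qed
\end{proof}

In the setting of~\cite{hashemian,jiang} the theorem takes the following form.

\begin{corollary}[A fixed density]\label{cor:fixed}
Let $f$ satisfy Assumption~\ref{as:modes} and the hypotheses of Proposition~\ref{prop:ascent}. Given only $a$, $b$ and $R$, one pass and $O(dn)$ expected time suffice to find $\hat M$ such that, for large $n$ and with probability at least $1-1/n$,
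\[
|\hat M|=|M|\quad\text{and}\quad d_H(M,\hat M)\le(1+o(1))\,\gamma_d\,\Delta(\|f\|_\infty,\log n).
\]
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg} with $\delta=1/n$, $\Lambda=j$, $g=j^{-2}$ and $s=\eta=1/(100j)$, where $j=j(n)\to\infty$ so slowly that \eqref{eq:size} holds. By Proposition~\ref{prop:ascent}, $f$ belongs to the corresponding class for large $j$. Apply Theorems~\ref{thm:time} and~\ref{thm:upper}.\qed
\end{proof}

If $a$ and $b$ are unknown, we may also take $a=1/j$ and $b=j$. The error then exceeds $(\log n/n)^{1/(d+4)}$ by a factor that grows as slowly as we wish.

\subsection{A Matching Lower Bound}

The lower bound is local: it holds near every density that satisfies the assumptions with room to spare. Let $0<\zeta\le1/100$. We say that $f_0\in\mathcal F$ has \emph{margin} $\zeta$ if \eqref{eq:band} holds with $a+\zeta$, $b-\zeta$ and radius $1+\zeta$, and Assumption~\ref{as:ascent} holds with $\dist(x,M)\ge1/4-\zeta$ in place of $\dist(x,M)\ge1/4$. In this subsection constants may also depend on $\zeta$.

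For example, let $a+\zeta\le1/4\le b-\zeta$, $s=1/100$ and $g=1/200$. Then $f_0(x)=(1-\|x\|^2/4)_+$ has margin $\zeta$ in every dimension, with $p=(d+2)2^{-d-1}$. For the ascent condition, move $x$ by $1/8$ towards the origin.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $C_*$ such that the following holds for every $d\ge1$. Let $\delta\le1/8$ and $L=\log(1/\delta)$, and suppose that $np\ge C_*^{\,d}L$ and $d+L\ge C_*$. Let $f_0$ have margin $\zeta$ and a mode $x_0$ of height $\lambda$, and put $\Delta=\Delta(\lambda,L)$. Then for every estimator $\hat M$ with values in finite sets there is $f\in\mathcal F$, with as many modes as $f_0$ and with $\|f-f_0\|_\infty\le C\Delta^2$, whose mode set $M$ satisfies
\[
\Pr\nolimits_f\bigl(d_H(M,\hat M)>(1-\eta)^3\gamma_d\Delta\bigr)>\delta .
\]
\end{theorem}
\begin{proof}
Take $x_0=0$. The number $r$ in \eqref{eq:r} is again at most $C_*^{-1/5}$.

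\emph{Step 1: the locations.} Let $d_1$ be a constant such that $d^{-1/(d+4)}\ge1-\eta$ and $J_{\lceil d/2\rceil}>(1-\eta)J_d$ for $d>d_1$. Put $\kappa=1/2$ if $d>d_1$, and $\kappa=1/(d_1+1)$ otherwise. We claim that there are a function $Y$ and finitely many pairs $(z_i,t_i)$, with $\|z_i\|\le1$ and $-C\le t_i\le0$, such that
\begin{equation}\label{eq:config}
\int\dist(Y,I_{z_i,t_i})^2\le(1-\eta)^{d+4}W\quad\text{for all }i,
\end{equation}
and every ball of radius $(1-\eta)^3\gamma_d$ misses at least a fraction $\kappa$ of the $z_i$.

For $d>d_1$, use Proposition~\ref{prop:gamma}(ii) with $m=d$, $\ell=(1-\eta)d^{-1/(d+4)}$ and one vertex at the origin. Any set of more than half of the vertices has radius at least $J_{\lceil d/2\rceil}\ell>(1-\eta)^3\gamma_d$.

For $d\le d_1$, take $Y$ such that $\{z:\mathcal E(Y,z)\le W\}$ has radius above $(1-\eta)\gamma_d$. By Helly's theorem, so does a subset of at most $d+1$ points. After a dilation by $(1-\eta)^2$ we can choose $t_i$ for which \eqref{eq:config} holds strictly. The points have diameter at most $1$. Translate one of them to the origin, and subtract $\max_it_i$ from $Y$ and from all $t_i$. The $t_i$ are bounded by a constant, since only finitely many dimensions are involved.

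Now dilate by $\Delta$ and add $\lambda$ to $Y$ and to all $t_i$. We keep the same names and write $I_i=I_{z_i,t_i}$. Then $\|z_i\|\le Cr$, $\lambda-Cr^2\le t_i\le\lambda$, and by \eqref{eq:W}
\begin{equation}\label{eq:cost}
\int\dist(Y,I_i)^2\le2\lambda(1-\eta)^{d+4}L/n .
\end{equation}

\emph{Step 2: the densities.} Let $\underline u(x)$ be the largest lower end, and $\overline u(x)$ the smallest upper end, of the intervals $I_i(x)$. By \eqref{eq:phi}, the set $A=\{\underline u>\overline u\}$ lies in $B_0=B(0,C_2r)$ for some constant $C_2$. By the margin, we can enlarge $C_2$ so that for $C_2r\le\|x\|\le1+\zeta$ the value $f_0(x)$ lies in every $I_i(x)$, at distance at least $\zeta\|x\|^2/2$ from both ends.

Outside $B_0$ put $\tilde q=\tilde f_i=f_0$. On $A$, let $\tilde q$ be the point of $[\overline u,\underline u]$ nearest to $Y$. On $B_0\setminus A$, let $\tilde q$ be the point of $[\underline u,\overline u]$ nearest to $f_0$. On $B_0$, let $\tilde f_i$ be the point of $I_i$ nearest to $\tilde q$. On $B_0$ all these functions take values in $[\lambda-Cr^2,\lambda]$. Outside $A$ we have $\tilde f_i=\tilde q$. On $A$, lowering $Y$ to $\underline u$ or raising it to $\overline u$ does not increase its distance from any $I_i$. So $\|\tilde q-\tilde f_i\|_2^2$ is at most the right side of \eqref{eq:cost}.

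It remains to restore the total mass. Choose a constant $\nu>0$ with $3\nu\le\zeta$ and $9b\nu^2\le\eta a/2$, and put $\omega(x)=(1-|\,\|x\|/\nu-2\,|)_+$. This function is supported in $\{\nu\le\|x\|\le3\nu\}$ and has $\int\omega\ge\frac12p(\nu/2)^d$. Subtract from each of $\tilde q$ and $\tilde f_i$ the multiple $\beta\omega$ that makes its integral $1$, and call the results $q$ and $f_i$. Each coefficient satisfies $|\beta|\le r^2(Cr)^d$. Since $pr^{d+4}=L/n$, this gives $\|\beta\omega\|_2^2\le(Cr)^dL/n$. For small $r$ it follows, uniformly in $d$, that
\begin{equation}\label{eq:close}
n\|q-f_i\|_2^2\le2\lambda(1-\eta)^{d+3}L .
\end{equation}
On $B(0,3\nu)$ the functions $q$ and $f_i$ take values in $[(1-\eta)\lambda,\lambda]$, and elsewhere they equal $f_0$. So they are densities bounded by $1$, and $\|f_i-f_0\|_\infty\le Cr^2\le C\Delta^2$.

We check that $f_i\in\mathcal F$, with the mode set $M_i$ obtained from that of $f_0$ by replacing $0$ with $z_i$. As $|\beta|\le\zeta\nu^2/2$, we have $f_i\in I_i$ on $B(0,1+\zeta)\supset B(z_i,1)$. This is \eqref{eq:band} at $z_i$. The other modes are further than $1+\zeta$ from $0$, so $f_i=f_0$ on their unit balls. If $\dist(x,M_i)\ge1/4$, then $x$ is at least $1/4-\zeta$ from the modes of $f_0$, and $B(x,1/8+s)$ misses $B(0,\zeta)$. So Assumption~\ref{as:ascent} carries over from $f_0$.

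\emph{Step 3: change of measure.} Let $\rho=(1-\eta)^3\gamma_d\Delta$. Let $\hat x$ be a point of $\hat M$ nearest to $0$ (or $0$ if $\hat M$ is empty), and let $E_i=\{\|\hat x-z_i\|>\rho\}$. If $d_H(M_i,\hat M)\le\rho$, then $\|\hat x\|\le Cr$, and the only point of $M_i$ that can be within $\rho$ of $\hat x$ is $z_i$. So $E_i$ implies $d_H(M_i,\hat M)>\rho$. By Step 1, at least a fraction $\kappa$ of the events $E_i$ always occur. Fix $i$ with $\Pr_q(E_i)\ge\kappa$.

Let $Z=\sum_{j\le n}\log(q/f_i)(X_j)$ and $\vartheta=(1-\eta)^{d+2}$. For $u,v>0$ we have
\[
u\log\frac uv-u+v\le\frac{(u-v)^2}{2\min(u,v)},\qquad\Bigl|\log\frac uv\Bigr|\le\frac{|u-v|}{\min(u,v)}.
\]
With \eqref{eq:close}, these give $\mathbb E_qZ\le\vartheta L$ and $\operatorname{Var}_qZ\le3\vartheta L$. By Chebyshev's inequality, $Z$ exceeds $\vartheta L+\sqrt{6\vartheta L/\kappa}$ with $q$-probability at most $\kappa/2$. Therefore
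\[
\Pr\nolimits_{f_i}(E_i)=\mathbb E_q\bigl[e^{-Z}1_{E_i}\bigr]\ge\frac\kappa2\exp\Bigl(-\vartheta L-\sqrt{6\vartheta L/\kappa}\Bigr).
\]
If $d$ is above a suitable constant, then $\kappa=1/2$ and $\vartheta$ is small. Since $L\ge\log8$, the right side then exceeds $e^{-L}=\delta$. For the other $d$ it does so because $\vartheta\le1-\eta$ and $L\ge C_*-d$.\qed
\end{proof}

\begin{corollary}[Exact minimax error]\label{cor:minimax}
Fix the shape parameters, $\zeta$ and an integer $k$. Let $d,n,R,\Lambda$ and $\delta\le1/8$ vary so that
\begin{equation}\label{eq:regime}
d+\log(1/\delta)\to\infty,\qquad\bigl(np/\log(n/\delta)\bigr)^{1/d}\to\infty .
\end{equation}
Suppose that $\mathcal F$ contains a density with margin $\zeta$, at most $k$ modes, and a mode of height $\Lambda$. Let $\rho^*$ be the infimum of the $\rho$ for which some estimator has $\Pr_f(d_H(M,\hat M)\le\rho)\ge1-\delta$ for all $f\in\mathcal F$ with $|M|\le k$. Then
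\[
\rho^*=(1+o(1))\,\gamma_d\,\Delta\bigl(\Lambda,\log(1/\delta)\bigr),
\]
and Algorithm~\ref{alg} attains this error in $O(dn)$ expected time. In particular,
\[
\rho^*\sim\frac{(b-a)^{3/5}}{2\sqrt{ab}}\Bigl(\frac{15\Lambda\log(1/\delta)}{4n}\Bigr)^{1/5}\quad\text{if }d=1,
\]
\[
\rho^*\sim\frac{b-a}{\sqrt{2ab}}\,R\,\Bigl(\frac{\log(1/\delta)}{np}\Bigr)^{1/(d+4)}\quad\text{if }d\to\infty .
\]
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:time}, \ref{thm:upper} and~\ref{thm:lower} with $\eta\to0$ slowly. The first condition in \eqref{eq:regime} gives $(\log(k/\delta)/\log(1/\delta))^{1/(d+4)}\to1$. The two special cases follow from \eqref{eq:Delta} and Proposition~\ref{prop:gamma}(iii).\qed
\end{proof}

\begin{remark}[Range of dimensions]
For $\delta=1/n$, the second condition in \eqref{eq:regime} is necessary for $\rho^*/R\to0$. Suppose that $(np/\log n)^{1/d}$ stays bounded. Theorem~\ref{thm:lower}, applied with the same $\delta$ and the larger sample size $\lceil C^d\log n/p\rceil$, shows that $\rho^*/R$ stays bounded away from zero. In the example above, the condition reads $d=o(\log n)$.
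\end{remark}

\begin{remark}[H\"older densities]
In fixed dimension, the H\"older assumption of~\cite{hashemian,jiang} does not lower the constant. We may take $Y$ Lipschitz on $A$. This is already so for the simplex, and in the other case \eqref{eq:config} is strict, so we can approximate $Y$ in $L^2(A)$. The pieces of $\tilde q$ and of $\tilde f_i$ agree on the boundaries of $A$ and $B_0$. Hence the $f_i$ are H\"older whenever $f_0$ is, with constants bounded in $n$.
\end{remark}

\begin{remark}[Maximum norm]
If $d$ is fixed and $d_H$ is measured in the maximum norm, Corollary~\ref{cor:minimax} holds with $1/2$ in place of $\gamma_d$. For the upper bound, return the center of the bounding box of $S$ and use the diameter bound in \eqref{eq:goal}. For the lower bound, use in Step 1 two points at distance $1-\eta$ on a coordinate axis, with Proposition~\ref{prop:gamma}(ii).
\end{remark}

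\subsection{Assignment of Points to Modes}

A point is assigned to the tree of $G$ that contains its cell, if there is one. The separation property of Quick Shift~\cite{hashemian,jiang} carries over, by the argument of~\cite{jiang}.

\begin{proposition}[Separation]
Assume the event of Lemma~\ref{lem:one}. Suppose that every continuous path from $x_1$ to $x_2$ meets a set $\Sigma$ with
\[
\sup_{\Sigma+B(0,1/2)}f<\inf_{B(x_1,s)}f-2u_0 .
\]
Then $G$ has no directed path from the cell of $x_1$ to the cell of $x_2$.
\end{proposition}
\begin{proof}
Given such a directed path, join $x_1$, the successive cell centers and $x_2$ by segments. Each segment has length at most $1/3$, and one of them meets $\Sigma$. So some cell of the path lies in $\Sigma+B(0,1/2)$. Its histogram value is below that of the cell of $x_1$. This is impossible, because values do not decrease along edges.\qed
\end{proof}

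\section{Conclusion}

The minimax error for modes with two-sided quadratic decay is asymptotic to $\gamma_d\Delta$, and Quick Shift followed by a local refinement attains it in one pass and linear time, in fixed and in growing dimension.

Some questions remain. For $2\le d<\infty$ we have a variational formula and close bounds for $\gamma_d$, but no closed form. The exact constant is open when $d$ and $\delta$ are both fixed. Our algorithm uses $a$ and $b$, and we do not know whether the exact constant can be attained without them. Finally, the constant $C_*$ from our proofs is large, and we have not studied the method at moderate sample sizes.

\end{document}
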